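# DeepSPIM with a Perfect Denoiser: The Worst-Case Distance from the Bayes Risk in Sparse-View CT with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepSPIM reconstructs computed tomography (CT) images with a denoiser that is meant to approximate the minimum mean square error (MMSE) denoiser. We study the error of its fixed points when this approximation is exact. The prior is log-concave, the noise is white Gaussian, and the system matrix has rank $m$ and $n$ columns. We prove an oracle inequality for every noise level of the denoiser. It shows that tuned DeepSPIM is within a factor $(1+o(1))m^2$ of the Bayes risk, and within a factor $1+\kappa m/(n-m)$ if the prior has condition number $\kappa$. For every matrix of sufficiently large rank $m\le n/2$, we construct priors adapted to the matrix that attain both orders, the second with $\kappa$ an absolute constant. The first lower bound holds even if the parameters are tuned on the true image. The second holds for any modification of the method in the sinogram domain. In contrast, the MMSE denoiser of a suitable different log-concave distribution, which depends on the matrix, comes arbitrarily close to the Bayes risk.

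**AMS subject classifications:** 94A08, 68U10, 62C10, 52A40

**Key words:** Computed tomography, sparse-view reconstruction, plug-and-play method, Bayes risk, log-concave prior, lower bound.

## 1 Introduction

Sparse-view CT lowers the radiation dose by recording few projections. The data are modeled by

$$f=Rx+\xi,\qquad \xi\sim N(0,s^2I),\quad s>0, \tag{1.1}$$

where $x\in\mathbb R^n$ is the image and $R$ is the system matrix. The rank $m$ of $R$ is much smaller than $n$, so most of the image has to be supplied by a prior.

Plug-and-play (PnP) methods [19] supply it through a Gaussian denoiser. Wei, Li, Shen and Zeng [21] proposed the semi-proximal PnP method DeepSPIM, and motivated their assumption on the denoiser by its closeness to the MMSE denoiser. Two ways of improving the method suggest themselves. One is to train the denoiser on the images that are actually scanned. The other, left as future work in [21], is to add a prior in the sinogram domain. The first was tried in [21, Table 5], and it failed: training on CT images gave results 2.4 to 3.2 dB worse than training on natural images. We ask what these two improvements can guarantee. Earlier work falls into two groups.

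The first group studies PnP algorithms. Gribonval [7] showed that MMSE denoisers are proximal maps. Xu *et al.* [23] proved convergence of PnP-ISTA with such denoisers and observed numerically that it can be suboptimal. Hurault *et al.* [9] treated gradient step denoisers, and Pritchard and Parhi [16] obtained convergence rates. Shoushtari *et al.* [17] measured the effect of a mismatched denoiser against the matched one. Wolf *et al.* [22] gave recovery guarantees for MMSE and network denoisers.

The second group compares regularized least squares with the posterior mean. Gribonval and Machart [8] represented the posterior mean by a penalty that depends on the matrix. For Gaussian random matrices and i.i.d. log-concave priors, Advani and Ganguli [1] found that a suitable convex penalty is asymptotically Bayes optimal. The limits of convex penalties for random matrices are studied in [4,18]. For general log-concave models, Pereyra [14] bounded the Bregman error of the posterior mode by the dimension $n$.

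A CT matrix is not random, and a bound in terms of $n$ does not reflect the number of views. To our knowledge, the worst-case ratio between the risk of PnP with the exact denoiser and the Bayes risk has not been determined for a fixed matrix. For log-concave priors we obtain three results.

- We prove an oracle inequality for the fixed points of DeepSPIM. It needs no condition on $R$ and involves $m$ in place of $n$.
- For every $R$ of sufficiently large rank $m\le n/2$, the worst-case ratio after tuning is $\Theta(m^2)$. Among priors whose condition number is at most a sufficiently large constant, it is $1+\Theta(m/n)$, and no sinogram-domain prior improves this order.
- The loss disappears if the denoiser is trained on a suitable different distribution, chosen with knowledge of $R$.

Section 2 describes the setting and states the theorems. Section 3 constructs the examples, and Section 4 concludes. The proofs are in Appendix A.

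## 2 Method

### 2.1 CT reconstruction model

Let $x$ have density $e^{-W}$ and be independent of $\xi$. The posterior mean, the total posterior variance and the Bayes risk are

$$\bar x(f)=\mathrm E[x\mid f],\qquad \tau(f)=\mathrm E\big[\|x-\bar x\|^2\mid f\big],\qquad \mathcal B=\mathrm E\,\tau(f).$$

Any estimator $u(f)$ has risk $\mathrm E\|u-x\|^2=\mathcal B+\mathrm E\|u-\bar x\|^2$. The model of [21] is

$$\min_u\ F(u)+\frac\lambda2\|f-Ru\|^2. \tag{2.1}$$

Projecting $f$ onto the range of $R$ changes neither the posterior nor the minimizers. We therefore assume that $R\in\mathbb R^{m\times n}$ has rank $m$. We call directions in $\ker R$ *hidden* and directions orthogonal to $\ker R$ *visible*.

### 2.2 The semi-proximal method and its fixed points

With a denoiser $D_\sigma$ for noise level $\sigma$, DeepSPIM iterates

$$\begin{aligned}u^{j+1}&=D_\sigma\Big(u^j-\frac\beta\alpha R^{\mathrm T}(Ru^j-v^j+b^j)\Big),\\ v^{j+1}&=\frac{\lambda f+\beta Ru^{j+1}+\beta b^j}{\lambda+\beta},\\ b^{j+1}&=b^j+Ru^{j+1}-v^{j+1}.\end{aligned} \tag{2.2}$$

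At a fixed point, $v=Ru$ and $\beta b=\lambda(Ru-f)$. Hence

$$u=D_\sigma(u+\sigma^2R^{\mathrm T}\theta), \tag{2.3}$$

$$\theta=\frac{\lambda}{\alpha\sigma^2}(f-Ru). \tag{2.4}$$

Only $\sigma$ and $\lambda/\alpha$ matter, so we fix $\alpha$ and tune $(\sigma,\lambda)$. The fixed points of PnP-ADMM and PnP-PGD have the same form.

Let $\mathcal M$ be the set of all $u$ that satisfy (2.3) for some $\sigma>0$ and some $\theta\in\mathbb R^m$. Suppose that the first line of (2.2) is kept and the other two are replaced by arbitrary rules, such as another data term or a learned sinogram prior. Then all fixed points still lie in $\mathcal M$.

### 2.3 Assumptions on the prior and the denoiser

**Assumption 2.1.** The function $W-\|\cdot\|^2/(2K)$ is convex for some $K\in(0,\infty]$. The denoiser is exact: $D_\sigma(y)=\mathrm E[x\mid x+\sigma G=y]$, where $G\sim N(0,I)$ is independent of $x$.

The value $K=\infty$ allows every log-concave density. We call the prior *regular* if $W$ is convex and $C^2$ with bounded Hessian. It has *condition number* at most $\kappa$ if $K^{-1}I\preceq\nabla^2W\preceq\kappa K^{-1}I$ for some $K<\infty$.

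The next lemma is essentially known; see [7,9].

**Lemma 2.1.** *Under Assumption 2.1, $D_\sigma=I-\nabla g_\sigma=\mathrm{Prox}_{F/\alpha}$, where $g_\sigma$ is smooth and bounded below and $F$ is closed and convex. Problem (2.1) has a unique minimizer $u_{\sigma,\lambda}(f)$, which is the unique solution of (2.3)–(2.4). If the prior is regular, then $\nabla g_\sigma$ is $L_\sigma$-Lipschitz with $L_\sigma<1$.*

The proof is in Appendix A.1. Regular priors thus satisfy the analytic conditions of [21, Assumption 2.1] at every noise level. Since $F$ is convex, (2.2) is a Chambolle–Pock iteration. When $\alpha>\beta\|R\|^2$, it converges to $u_{\sigma,\lambda}(f)$ for every $\lambda>0$ [5, Theorem 1]. The losses below therefore come neither from training errors nor from local minima.

### 2.4 Theoretical results

Write $\mathcal R(\sigma,\lambda)=\mathrm E\|u_{\sigma,\lambda}(f)-x\|^2$. We measure how far $u$ lies from the center of the posterior by the Cramér function

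$$J_f(u)=\sup_{\ell\in\mathbb R^n}\Big(-\ln \mathrm E\big[e^{\langle \ell,x-u\rangle}\mid f\big]\Big).$$

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $\sigma>0$ and $\lambda=\alpha\sigma^2/s^2$. For every $f$, the image $u=u_{\sigma,\lambda}(f)$ satisfies*

$$J_f(u)+\frac{\|u-\bar x\|^2}{2K}\le m+\frac{\tau}{4\sigma^2+2\sigma^4/K}. \tag{2.5}$$

**Corollary 2.1.** *In the setting of Theorem 2.1, the following hold.*

*(a) Put $M=m+\tau/(4\sigma^2)$. For every $e\in\mathbb R^n$,*

$$|\langle e,u-\bar x\rangle|\le\big(M+\sqrt{2M}\big)\sqrt{\mathrm{Var}(\langle e,x\rangle\mid f)}.$$

*Consequently, $\inf_{\sigma,\lambda}\mathcal R\le\big(1+(m+\sqrt{2m})^2\big)\mathcal B$.*

*(b) If $K<\infty$, then*

$$\|u-\bar x\|^2\le mK+\frac{K^2\,\tau}{4K\sigma^2+2\sigma^4}.$$

*(c) If $m<n$ and the condition number is at most $\kappa$, then*

$$\inf_{\sigma,\lambda}\mathcal R\le\Big(1+\frac{\kappa m}{n-m}\Big)\mathcal B.$$

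The proofs are in Appendix A.2. For example, $\sigma^2=K$ gives $\mathcal R\le\frac76\mathcal B+mK$. By (c), tuned DeepSPIM is asymptotically Bayes optimal when $\kappa m/n\to0$.

The formal case $\sigma=\infty$ is the method of maximum entropy on the mean [10]. In that case a bound like (a) can also be derived from the Grünbaum-type inequality of Meyer *et al.* [12]. Our proof covers finite $\sigma$. It combines McCann's displacement convexity [11] with a conditional version of Fradelizi's entropy bound [6].

The next two theorems show that the orders in (a) and (c) cannot be improved. In both, $c>0$ and $m_0$ are absolute constants.

**Theorem 2.2.** *Let $R$ have rank $m$ with $m_0\le m\le n/2$, and let $s>0$. There is a regular prior whose exact denoisers satisfy*

$$\mathrm E\inf_{\sigma,\lambda>0}\|u_{\sigma,\lambda}(f)-x\|^2\ge c\,m^2\,\mathcal B, \tag{2.6}$$

$$\mathrm E\,\mathrm{dist}(x,\mathcal M)^2\ge c\,m\,\mathcal B. \tag{2.7}$$

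**Theorem 2.3.** *There is an absolute constant $\kappa_0$ with the following property. Let $R$ and $s$ be as in Theorem 2.2. There is a prior with condition number at most $\kappa_0$ such that, with its exact denoisers, every estimator $u(f)$ with values in $\mathcal M$ satisfies*

$$\mathrm E\|u(f)-x\|^2\ge\Big(1+c\,\frac mn\Big)\mathcal B.$$

The proofs are in Appendices A.4 and A.5. The infimum in (2.6) is inside the expectation, so the parameters may be tuned on the true image. The last theorem shows that the loss is not inherent in the convex model (2.1).

**Theorem 2.4.** *For every log-concave prior density, every $R$ and all $s,\epsilon>0$, there is a regular training distribution with the following property. If DeepSPIM uses the exact denoiser of this distribution with suitable $(\sigma,\lambda)$, then its risk under the original prior is at most $(1+\epsilon)\mathcal B$.*

The proof is in Appendix A.6. Theorem 2.4 is an approximate counterpart of the representation in [8], in which the penalty is smooth and convex and comes from an MMSE denoiser.

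## 3 Examples

### 3.1 Construction of the priors

Choose orthonormal coordinates, each of which is hidden or visible. Let $k$ be a large integer and let $\eta,\varepsilon>0$ be small. We use three independent blocks, with $t,t'\in\mathbb R$ and $z,y,a,w\in\mathbb R^k$. Each is a Gaussian restricted to a polyhedron.

| Block | Hidden | Visible | Density, up to a factor | Support |
|---|---|---|---|---|
| A | $t$ | $z$ | $e^{-((t+k)^2+\lVert z\rVert^2)/(4k)}$ | $\lVert z\rVert_\infty\le\eta t$ |
| B | $t',y$ | none | $e^{-((t'+k)^2+\lVert y\rVert^2)/(4k)}$ | $\lVert y\rVert_\infty\le t'/k^2,\ t'\le k/2$ |
| C | $a$ | $w$ | $e^{-(\lVert a\rVert^2+\lVert w\rVert^2)/(4k)}$ | $\lVert w-\varepsilon a\rVert_\infty\le\varepsilon^2$ |

In block A, a hidden coefficient sets the amplitude of a faint visible texture. Block B has its mode far from its mass, like Neal's funnel [13]. In block C, hidden coefficients have a very weak visible copy.

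Let $x_0$ consist of such blocks, with independent Gaussians in the unused coordinates. The prior is the law of

$$x=x_0+\gamma G,\qquad G\sim N(0,I), \tag{3.1}$$

for a small $\gamma>0$. The smoothing makes the prior regular.

**Lemma 3.1.** *Let $k$ exceed an absolute constant, and let $\eta,\varepsilon$ be small in terms of $k$. The coordinates of $x_0$ have the following properties.*

*(a) With probability at least $0.99$,*

$$t\le1.01k,\qquad \|z\|\ge\eta\big(k^{3/2}/2+1\big),\qquad t'\ge k/4,\qquad \|a\|\ge k.$$

*(b) With probability at least $1/4$, $t\le k-\sqrt k/2$.*

*(c) $\mathrm E(t-\|z\|_\infty/\eta)^2\le8$, $\ \mathrm E(t'-k/2)^2\le3$, $\ \|y\|\le1$ and $\|a-w/\varepsilon\|\le1$.*

By (c), the visible coordinates determine the hidden coordinates of the three blocks up to a bounded error.

### 3.2 Reconstruction results

Let $u$ satisfy (2.3) for the prior (3.1). Put

$$\rho^2=\sigma^2+\gamma^2,\qquad \hat u=u-\gamma^2R^{\mathrm T}\theta,$$

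and mark the coordinates of $\hat u$ with hats. The images $u$ and $\hat u$ have the same hidden coordinates.

**Lemma 3.2.** *For $k\ge24$ there are $\sigma_0,\eta_0>0$, depending only on $k$, such that the following hold when $\eta\le\eta_0$.*

*(a) If $\rho\le\sigma_0$, then $\hat t'\le k/8$.*

*(b) If $\rho\ge\sigma_0$, then $\hat t\ge k-1$. If also $\|\hat z\|\ge\eta k^{3/2}/2$, then $\hat t\ge k+k/48-1/2$.*

*(c) $\|\hat a\|\le2k\varepsilon\|R^{\mathrm T}\theta\|+\varepsilon^3\sqrt k$.*

Both lemmas are proved in Appendix A.3. Together they exclude every choice of parameters. A weak denoiser pulls block B to its mode. A small multiplier loses block C. A strong denoiser with a large multiplier fits the texture in block A, and then overestimates its amplitude by a fixed fraction.

**Remark 3.1.** The leading terms $m$ and $mK$ in the pointwise bounds of Corollary 2.1(a) and (b) are asymptotically exact. Take only block A, with $k=m$ and $\gamma=0$, and replace its density by $e^{-t}$ or by $e^{-(t^2+\|z\|^2)/(2K)}$. For fixed $\sigma$ and $\eta\to0$, the dilation identity behind (A.5) gives $\hat t\ge m-o(1)$ or $\hat t^2\ge mK-o(1)$, respectively, uniformly in $\theta$. For $f=0$ and $s\to0$, the posterior of $t$ tends to the standard exponential law in the first case. In the second it tends to a half-normal law with mean below $\sqrt K$.

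### 3.3 Relation to the ablation study

In the example of Theorem 2.2, even a generic training distribution beats the true one. Train on the Gaussian with the same mean and covariance as $x$. For $\lambda=\alpha\sigma^2/s^2$, equations (2.3)–(2.4) then give the best affine estimator. Its risk is $O(m)$ in the units of Appendix A.4, because $\mathrm{Var}(t)\le2k$ and the other predictors in Lemma 3.1(c) are affine. The matched denoiser has risk at least of order $m^2$.

Thus the ordering seen in [21, Table 5] can occur with unlimited data and perfect training. We do not claim that this mechanism caused the gap in that experiment.

## 4 Conclusion

For log-concave priors and matrices of sufficiently large rank $m\le n/2$, the worst-case risk of tuned DeepSPIM with the exact denoiser is $\Theta(m^2)$ times the Bayes risk. If the condition number is bounded by a sufficiently large constant, the factor is $1+\Theta(m/n)$, with or without a sinogram-domain prior. Changing the training distribution removes the loss.

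The results concern fixed points and do not cover early stopping. The priors in the lower bounds depend on $R$ and $s$ and are not translation invariant, and we have not optimized the constants. For general log-concave priors with the best sinogram-domain processing, we have only shown that the worst-case factor lies between the orders $m$ and $m^2$.

## Appendix A

We write $h$ for differential entropy and use the following facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [15]. Log-concave densities have exponential tails and finite entropy.
- **(F2)** Let $X$ have density proportional to $e^{-H}$. If $H-\nu\|\cdot\|^2/2$ is convex with $\nu>0$, then $\mathrm{Cov}(X)\preceq I/\nu$ [2]. If $H$ is convex and $C^2$, and $\partial_e^2H\le\nu$ for a unit vector $e$, then $\mathrm{Var}\langle e,X\rangle\ge1/\nu$ (the Cramér–Rao inequality).
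- **(F3)** $\mathrm EH(X)-h(X)\ge-\ln\int e^{-H}$, with equality if $X$ has density proportional to $e^{-H}$ (the Gibbs principle).
- **(F4)** If $(X,Y)$ is the optimal quadratic coupling of two densities with finite second moments, then $h((1-\epsilon)X+\epsilon Y)\ge(1-\epsilon)h(X)+\epsilon h(Y)$ for $0\le\epsilon\le1$ [11]. Optimal couplings can be chosen measurably in a parameter [20, Corollary 5.22].
- **(F5)** A centered real log-concave variable $Z$ satisfies $\mathrm EZ^3\le2(\mathrm EZ^2)^{3/2}$ [3].

Expanding the square in the definition of $D_\sigma$ shows that (2.3) holds exactly when $u$ is the mean of

$$q(x)\propto\exp\Big(-W(x)+\langle\theta,Rx\rangle-\frac{\|x-u\|^2}{2\sigma^2}\Big). \tag{A.1}$$

### A.1 Proof of Lemma 2.1

*Proof.* Let $p_\sigma$ be the density of $x+\sigma G$ and put $g_\sigma=-\sigma^2\ln p_\sigma$. This function is real analytic and coercive. Tweedie's formula gives $D_\sigma=I-\nabla g_\sigma$, and

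$$\nabla D_\sigma(y)=\sigma^{-2}\,\mathrm{Cov}(x\mid x+\sigma G=y).$$

By (F2), $0\preceq\nabla D_\sigma\preceq I$. If $\nabla^2W\preceq\nu I$, then also $\nabla D_\sigma\succeq(1+\nu\sigma^2)^{-1}I$, so $L_\sigma<1$.

The function $\varphi=\frac12\|\cdot\|^2-g_\sigma$ is convex with a 1-Lipschitz gradient. Hence $F=\alpha(\varphi^*-\frac12\|\cdot\|^2)$ is closed and convex, and $D_\sigma=\mathrm{Prox}_{F/\alpha}$. Since $F\ge\alpha g_\sigma$, a minimizer of (2.1) exists. Its optimality condition is (2.3)–(2.4).

Any two minimizers have the same $Ru$ and thus the same $\theta$. Each satisfies $\nabla g_\sigma(u+\sigma^2R^{\mathrm T}\theta)=\sigma^2R^{\mathrm T}\theta$. An analytic, convex and coercive function is strictly convex, so this equation determines $u$. □

### A.2 Proofs of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* Put

$$H(v,x)=W(x)+\frac{\|v-Rx\|^2}{2s^2},\qquad Z_\ell(v)=\int e^{\langle\ell,x-u\rangle-H(v,x)}\,dx.$$

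The posterior is $\pi=e^{-H(f,\cdot)}/Z_0(f)$. Let $(V,X)\in\mathbb R^m\times\mathbb R^n$ have density proportional to

$$\exp\Big(-H(v,x)+\langle\theta,v\rangle-\frac{\|x-u\|^2}{2\sigma^2}\Big),\qquad\theta=\frac{f-Ru}{s^2}. \tag{A.2}$$

Then $X$ has density (A.1), and $V$ given $X$ is $N(RX+s^2\theta,s^2I)$. Therefore

$$\mathrm EX=u,\qquad \mathrm EV=f.$$

Define

$$\Gamma=\mathrm EH(V,X)-h(X\mid V)+\ln Z_0(f).$$

We bound $\Gamma$ from both sides.

*Lower bound.* Only those $\ell$ with $Z_\ell(f)<\infty$ contribute to $J_f$. For such $\ell$, the function $Z_\ell$ is positive and log-concave by (F1). It is finite everywhere because $Z_\ell(v)Z_\ell(2f-v)\le Z_\ell(f)^2$. Apply Jensen's inequality, and then (F3) conditionally on $V$. This gives

$$\ln Z_\ell(f)\ge\mathrm E\ln Z_\ell(V)\ge\mathrm E\langle\ell,X-u\rangle-\mathrm EH(V,X)+h(X\mid V).$$

The first term on the right is zero. Hence $\ln Z_0(f)-\ln Z_\ell(f)\le\Gamma$ for all such $\ell$, that is,

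$$J_f(u)\le\Gamma. \tag{A.3}$$

*Upper bound.* Conditionally on $V=v$, couple $X$ optimally with a variable $Y$ of law $\pi$. For $0<\epsilon<1$, put

$$(V_\epsilon,X_\epsilon)=(1-\epsilon)(V,X)+\epsilon(f,Y).$$

Then $\mathrm EV_\epsilon=f$. The chain rule for entropy and (F4) give

$$h(V_\epsilon,X_\epsilon)\ge h(V)+m\ln(1-\epsilon)+(1-\epsilon)h(X\mid V)+\epsilon h(Y).$$

Assumption 2.1 gives

$$\mathrm EH(V_\epsilon,X_\epsilon)\le(1-\epsilon)\mathrm EH(V,X)+\epsilon\,\mathrm EH(f,Y)-\frac{\epsilon(1-\epsilon)}{2K}\mathrm E\|X-Y\|^2.$$

Now compare $(V_\epsilon,X_\epsilon)$ with $(V,X)$ in (F3), for the density (A.2). The terms in $\theta$ cancel. Since $\mathrm EH(f,Y)-h(Y)=-\ln Z_0(f)$, we obtain

$$0\le-\epsilon\Gamma-m\ln(1-\epsilon)-\frac{\epsilon(1-\epsilon)}{2K}\mathrm E\|X-Y\|^2+\frac{\mathrm E\|X_\epsilon-u\|^2-\mathrm E\|X-u\|^2}{2\sigma^2}.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ yields

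$$\Gamma+\frac{\mathrm E\|X-Y\|^2}{2K}\le m+\frac{\mathrm E\langle X-u,Y-X\rangle}{\sigma^2}. \tag{A.4}$$

Put $\Delta=(Y-\bar x)-(X-u)$ and $\delta^2=\mathrm E\|\Delta\|^2$. Then $\mathrm E\|X-Y\|^2=\|u-\bar x\|^2+\delta^2$, and

$$\mathrm E\langle X-u,Y-X\rangle=\mathrm E\langle Y-\bar x,\Delta\rangle-\delta^2\le\sqrt\tau\,\delta-\delta^2.$$

By (A.3) and (A.4), the left side of (2.5) is at most

$$m+\frac{\sqrt\tau\,\delta}{\sigma^2}-\Big(\frac1{\sigma^2}+\frac1{2K}\Big)\delta^2.$$

Maximizing over $\delta$ proves (2.5). □

*Proof of Corollary 2.1.* (a) Let $Z$ be $\langle e,x\rangle$, standardized under the posterior, and put $\psi(t)=\ln\mathrm Ee^{tZ}$. Exponential tilts of $Z$ are log-concave, so (F5) gives $\psi'''\le2(\psi'')^{3/2}$. Since $\psi''(0)=1$, it follows that

$$\psi''(t)\le(1-t)^{-2},\qquad\psi(t)\le-t-\ln(1-t)$$

wherever $\psi$ is finite in $[0,1)$. The domain of $\psi$ is open by (F1), so monotone convergence shows that it contains $[0,1)$.

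Let $r$ be $|\langle e,u-\bar x\rangle|$ divided by the posterior standard deviation of $\langle e,x\rangle$. Changing the sign of $e$ if necessary, we get

$$M\ge J_f(u)\ge\sup_{0\le t<1}\big(tr+t+\ln(1-t)\big)=r-\ln(1+r).$$

Since $e^{\sqrt{2M}}\ge1+\sqrt{2M}+M$, this implies $r\le M+\sqrt{2M}$.

Taking $e=u-\bar x$ gives $\|u-\bar x\|^2\le(M+\sqrt{2M})^2\tau$. The risk bound follows by letting $\sigma\to\infty$. Dominated convergence applies because $\mathrm E\tau^3\le\mathrm E\|x\|^6<\infty$.

(b) By (F2), every exponential tilt of the posterior has covariance at most $KI$. Hence $J_f(u)\ge\|u-\bar x\|^2/(2K)$. Insert this in (2.5).

(c) By (F2), the posterior variance in each hidden unit direction is at least $K/\kappa$. Thus $\mathcal B\ge(n-m)K/\kappa$. Take expectations in (b) and let $\sigma\to\infty$. □

### A.3 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Fix $k$ and let $\eta,\varepsilon\to0$. In the limit, $t$ has density proportional to $t^ke^{-(t+k)^2/(4k)}$, the ratios $z_i/(\eta t)$ are independent and uniform on $[-1,1]$, and $a\sim N(0,2kI)$.

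The log-density of $t$ has its maximum at $k$, with second derivative $-3/(2k)$ there. By Laplace's method, $(t-k)/\sqrt k$ tends in law to $N(0,2/3)$ as $k\to\infty$. This law gives mass greater than $0.26$ to $(-\infty,-1/2]$, which proves (b). The law of large numbers gives $\|z\|^2/(\eta^2k^3)\to1/3$ and $\|a\|^2/k^2\to2$. This proves the claims on $t$, $z$ and $a$ in (a).

Given $z$, the variable $t$ lies in $[\|z\|_\infty/\eta,\infty)$, where its log-density has slope at most $-1/2$. Its excess over the endpoint is therefore stochastically dominated by an exponential variable of mean 2. This gives the bound 8.

Up to a factor in $[e^{-1/(16k^2)},1]$, the density of $t'$ is proportional to $t'^{\,k}e^{-(t'+k)^2/(4k)}$ on $(0,k/2]$. The logarithm of this function has slope at least 1. Comparison with a standard exponential variable gives $\mathrm E(t'-k/2)^2\le3$, and hence the claim on $t'$ in (a). The last two bounds in (c) follow from the supports. □

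*Proof of Lemma 3.2.* Equation (2.3) says that $-\nabla\ln p_\sigma(u+\sigma^2R^{\mathrm T}\theta)=R^{\mathrm T}\theta$. Now $p_\sigma$ is also the density of $x_0+\rho G$, and $u+\sigma^2R^{\mathrm T}\theta=\hat u+\rho^2R^{\mathrm T}\theta$. Hence $\hat u$ satisfies (2.3) for the law of $x_0$, with noise level $\rho$ and the same $\theta$.

So $\hat u$ is the mean of the corresponding density (A.1), which factorizes over the blocks. All expectations in this proof refer to that density.

(a) Block B is hidden, so its factor does not involve $\theta$. Therefore $(\hat t',\hat y)$ is a critical point of $p_B*N(0,\rho^2I)$, where $p_B$ is the density of the block. By (F1) it is a maximizer.

These maximizers lie in the compact support of $p_B$. As $\rho\to0$, the smoothed densities converge to $p_B$ at interior points of the support. Since $p_B$ is bounded and upper semicontinuous, every limit point of the maximizers maximizes $p_B$. The only maximizer of $p_B$ is the origin. This gives $\sigma_0$.

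(b) We may assume $0\le\hat t\le2k$. Put $\nu=1/(2k)+1/\rho^2$. For some $\omega\in\mathbb R^k$, the factor of block A is $e^{-Q}$ on the cone $\|z\|_\infty\le\eta t$, where

$$Q=\frac{(t+k)^2}{4k}+\frac{(t-\hat t)^2}{2\rho^2}+\frac\nu2\|z\|^2-\langle\omega,z\rangle+\text{const}.$$

The cone is invariant under dilations. Differentiating the total mass along them gives $\mathrm E[t\,\partial_tQ+\langle z,\nabla_zQ\rangle]=k+1$, that is,

$$\frac{\hat t(\hat t+k)}{2k}+\nu\,\mathrm{Var}(t)+\nu\,\mathrm E\|z\|^2-\langle\omega,\hat z\rangle=k+1. \tag{A.5}$$

By (F2), $\nu\,\mathrm{Var}(t)\le1$. In particular $\mathrm Et^2\le4k^2+2k\le6k^2$. Thus $\nu\,\mathrm E\|z\|^2\le6\nu\eta^2k^3\le1$ once $\eta$ is small in terms of $k$ and $\sigma_0$.

Given $t$, the coordinate $z_i$ has a symmetric law on $[-\eta t,\eta t]$, tilted by $e^{\omega_iz_i}$. Its conditional mean vanishes at $\omega_i=0$. The derivative of this mean in $\omega_i$ is a variance, so it lies in $[0,\eta^2t^2]$. Hence $\hat z_i$ has the sign of $\omega_i$, and $|\hat z_i|\le6\eta^2k^2|\omega_i|$. Inserting these bounds in (A.5) gives

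$$(\hat t-k)\,\frac{\hat t+2k}{2k}\ge\frac{\|\hat z\|^2}{6\eta^2k^2}-1.$$

The fraction on the left lies in $[1,2]$, and both claims follow.

(c) The support of block C is invariant under the translations $(a,w)\mapsto(a+e,w+\varepsilon e)$. Differentiating along them gives

$$\hat a+\varepsilon\hat w=2k\varepsilon\,\omega',$$

where $\omega'$ is the $w$-part of $R^{\mathrm T}\theta$. The claim follows because $\|\hat w-\varepsilon\hat a\|\le\varepsilon^2\sqrt k$. □

### A.4 Proof of Theorem 2.2

*Proof.* Multiplying $x$, $f$, $s$ and $\sigma$ by a common factor multiplies all fixed points by that factor. It is therefore enough to treat one value of $s$ of our choice.

*Parameters.* Let $r>0$ be the smallest singular value of $R$ and put $\chi=\|R\|/r$. Take $k=\lfloor m/2\rfloor-1$ and one copy of each block. This uses $2k\le m$ visible and $2k+2\le n-m$ hidden coordinates. Let the other coordinates of $x_0$ be $N(0,\varepsilon^2)$.

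Fix $\eta$ as in Lemmas 3.1 and 3.2, and put $\Lambda=100n\chi/(\eta r)$. Choose $\varepsilon$ as in Lemma 3.1, and so small that

$$n\varepsilon^2\le1,\qquad 2k\varepsilon\|R\|\Lambda+\varepsilon^3\sqrt k\le1.$$

Finally let $s=\gamma r$ and $\zeta=f-Rx_0$.

Apply the predictors of Lemma 3.1(c) to $R^+f$, where $R^+$ is the pseudoinverse. Estimate the visible part by $R^+f$ and the unused hidden coordinates by zero. The predictors are Lipschitz, so $\mathcal B\le15$ for small $\gamma$. Decreasing $\gamma$ if necessary, we also have, with probability at least $0.99$,

$$\|x-x_0\|\le1,\qquad\|\zeta\|\le\eta r/2. \tag{A.6}$$

*A bound uniform in $(\sigma,\lambda)$.* Let $e^{-W_0}$ be the density of $x_0$. Fix $(x_0,f)$ and $(\sigma,\lambda)$, and let $X$ have the tilted density used in the proof of Lemma 3.2. Compare $X$ with $(1-\epsilon)X+\epsilon x_0$ in (F3). The entropy changes by $n\ln(1-\epsilon)$, so letting $\epsilon\to0$ gives

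$$0\le W_0(x_0)-\mathrm EW_0(X)-\langle\theta,R(x_0-\hat u)\rangle-\rho^{-2}\,\mathrm E\|X-\hat u\|^2+n.$$

Consequently,

$$\langle\theta,R(x_0-\hat u)\rangle\le\Theta:=n+W_0(x_0)-\min W_0.$$

The same comparison for the density $e^{-W_0}$, contracting toward a minimizer of $W_0$, gives the known bound $\mathrm EW_0(x_0)\le\min W_0+n$ [6]. Thus $\mathrm E\Theta\le2n$.

By (2.4),

$$f-R\hat u=S\theta,\qquad S=\frac{\alpha\sigma^2}\lambda I+\gamma^2RR^{\mathrm T}.$$

Hence $\langle\theta,S\theta\rangle\le\Theta+\langle\theta,\zeta\rangle$. Young's inequality and $S\succeq\gamma^2RR^{\mathrm T}$ give

$$\langle\theta,S\theta\rangle\le2\Theta+\langle\zeta,(\gamma^2RR^{\mathrm T})^{-1}\zeta\rangle.$$

The right side does not depend on $(\sigma,\lambda)$. Its mean is at most $4n+2m\le5n$, because $\mathrm{Cov}(\zeta)\preceq2\gamma^2RR^{\mathrm T}$. The condition number of $S$ is at most $\chi^2$. By Markov's inequality, with probability at least $0.9$,

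$$\|\theta\|\,\|f-R\hat u\|\le\chi\langle\theta,S\theta\rangle\le50n\chi\qquad\text{for all }(\sigma,\lambda). \tag{A.7}$$

*Proof of (2.6).* With probability at least $0.88$, the events (A.6), (A.7) and Lemma 3.1(a) all occur. In that case every $(\sigma,\lambda)$ falls under one of three cases.

1. If $\rho\le\sigma_0$, Lemma 3.2(a) gives $t'-\hat t'\ge k/8$.
2. If $\|\theta\|\le\Lambda$, Lemma 3.2(c) gives $\|a-\hat a\|\ge k-1$.
3. Otherwise, (A.6) and (A.7) give $\|R(x_0-\hat u)\|\le\eta r$. Thus $\|z-\hat z\|\le\eta$, and Lemma 3.2(b) gives $\hat t-t\ge k/48-k/100-1/2$.

All three errors are in hidden coordinates, where $u$ and $\hat u$ agree. Since $\|x-x_0\|\le1$, we get $\|u_{\sigma,\lambda}(f)-x\|\ge k/100$ for all $(\sigma,\lambda)$ when $k$ is large. Together with $\mathcal B\le15$, this proves (2.6).

*Proof of (2.7).* With probability at least $1/5$, we have $t\le k-\sqrt k/2$, $\ t'\ge k/4$ and $\|x-x_0\|\le1$. By Lemma 3.2, every $u\in\mathcal M$ has $\hat t'\le k/8$ or $\hat t\ge k-1$. On this event, therefore,

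$$\mathrm{dist}(x,\mathcal M)\ge\sqrt k/2-2, \tag{A.8}$$

which proves (2.7). □

### A.5 Proof of Theorem 2.3

*Proof.* Fix $k$ as an absolute constant, so large that Lemmas 3.1 and 3.2 apply and $(\sqrt k/2-2)^2\ge65$. Fix $\eta$ accordingly. Take $N=\lfloor m/(k+2)\rfloor$ independent copies of the pair of blocks A and B, and let the other coordinates of $x_0$ be $N(0,2k)$. As before, we may take $s=\gamma r$.

Each visible coordinate of $R^+f$ differs from that of $x_0$ by a centered Gaussian of variance at most $2\gamma^2$. We can therefore fix $\gamma$ as an absolute constant such that the following hold in each copy.

- The two coordinates of $x$ corresponding to $(t,t')$ have Bayes risk at most 12. This follows from Lemma 3.1(c).
- The smoothing moves these two coordinates by at most 1 in norm, with probability at least $0.99$.

The argument for (A.8) uses only these two coordinates. So every estimator with values in $\mathcal M$ has risk at least $65/5=13$ on them. On each remaining coordinate, its risk is at least the Bayes risk of that coordinate. Summing gives

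$$\mathrm E\|u(f)-x\|^2\ge\mathcal B+N.$$

Since $\mathcal B\le n(2k+\gamma^2)$ by (F2), the claimed inequality follows.

Finally, the covariance formula in Appendix A.1 and (F2) show that the prior (3.1) satisfies

$$(2k+\gamma^2)^{-1}I\preceq\nabla^2W\preceq\gamma^{-2}I.$$

Thus $\kappa_0=1+2k/\gamma^2$ is admissible. □

### A.6 Proof of Theorem 2.4

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker R$. The map $f\mapsto R\bar x(f)$ is the exact denoiser of the log-concave vector $Rx$. By Appendix A.1, it is a smooth gradient field with Jacobian between $0$ and $I$. For $0<\delta<1/2$, put

$$P(f)=(1-2\delta)R\bar x(f)+\delta f.$$

This is a gradient field with Jacobian between $\delta I$ and $(1-\delta)I$. Hence $P$ is bijective, and $P^{-1}=I+s^2\nabla\phi$ for a smooth, strongly convex $\phi$ with bounded Hessian.

Smooth compactly supported functions are dense in $L^2$ of the law of $P(f)$. We can thus choose first $\delta$, and then $\psi\in C_c^\infty(\mathbb R^m;\ker R)$, so that

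$$T(f)=R^+P(f)+\psi(P(f))$$

is as close to $\bar x(f)$ in mean square as we wish.

Put $\varrho(e)=\sqrt{1+\|e\|^2}$, and let the training density be proportional to $e^{-\widetilde W}$, where

$$\widetilde W(x)=\phi(Rx)+\epsilon_1\,\varrho\big(\Pi x-\psi(Rx)\big).$$

Since $\|\nabla\varrho\|\le1$, the Hessian of the second term is at least $-C\epsilon_1R^{\mathrm T}R$, with $C$ depending only on $\psi$. For small $\epsilon_1>0$, the function $\widetilde W$ is therefore convex. It is also coercive and has bounded Hessian, so the training distribution is regular.

Take $\lambda=\alpha\sigma^2/s^2$ and let $u$ be the fixed point. Integration by parts in (A.1), with $\widetilde W$ in place of $W$, gives

$$\frac{R^{\mathrm T}(f-Ru)}{s^2}=\mathrm E_q\nabla\widetilde W=\nabla\widetilde W(u)+O(\sigma).$$

The error is uniform in $f$, because $\nabla\widetilde W$ is Lipschitz and $\mathrm E_q\|x-u\|^2\le n\sigma^2$.

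The hidden part of this equation gives $\nabla\varrho(\Pi u-\psi(Ru))=O(\sigma)$, so $\Pi u=\psi(Ru)+O(\sigma)$. The visible part then gives $P^{-1}(Ru)=f+O(\sigma)$, so $Ru=P(f)+O(\sigma)$. Thus $u\to T(f)$ uniformly as $\sigma\to0$. Since $\mathcal B>0$, the theorem follows. □

## References

[1] M. Advani and S. Ganguli, *An equivalence between high dimensional Bayes optimal inference and M-estimation*, in: Advances in Neural Information Processing Systems, 29, 2016.

[2] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22(4):366–389, 1976.

[3] S. Bubeck and R. Eldan, *The entropic barrier: A simple and optimal universal self-concordant barrier*, arXiv:1412.1587, 2014.

[4] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist., 50(1):170–196, 2022.

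[5] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40(1):120–145, 2011.

[6] M. Fradelizi, *Sections of convex bodies through their centroid*, Arch. Math., 69:515–522, 1997.

[7] R. Gribonval, *Should penalized least squares regression be interpreted as maximum a posteriori estimation?*, IEEE Trans. Signal Process., 59(5):2405–2410, 2011.

[8] R. Gribonval and P. Machart, *Reconciling "priors" & "priors" without prejudice?*, in: Advances in Neural Information Processing Systems, 26, 2013.

[9] S. Hurault, A. Leclaire, and N. Papadakis, *Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization*, in: International Conference on Machine Learning, PMLR, 162:9483–9505, 2022.

[10] G. Le Besnerais, J.-F. Bercher, and G. Demoment, *A new look at entropy for solving linear inverse problems*, IEEE Trans. Inform. Theory, 45(5):1565–1578, 1999.

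[11] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math., 128(1):153–179, 1997.

[12] M. Meyer, F. Nazarov, D. Ryabogin, and V. Yaskin, *Grünbaum-type inequality for log-concave functions*, Bull. Lond. Math. Soc., 50(4):745–752, 2018.

[13] R. M. Neal, *Slice sampling*, Ann. Statist., 31(3):705–767, 2003.

[14] M. Pereyra, *Revisiting maximum-a-posteriori estimation in log-concave models*, SIAM J. Imaging Sci., 12(1):650–670, 2019.

[15] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34:335–343, 1973.

[16] H. Pritchard and R. Parhi, *Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers*, IEEE Trans. Comput. Imaging, 12, 2026; arXiv:2510.27211.

[17] S. Shoushtari, J. Liu, E. P. Chandler, M. S. Asif, and U. S. Kamilov, *Prior mismatch and adaptation in PnP-ADMM with a nonconvex convergence analysis*, arXiv:2310.00133, 2023.

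[18] B. Tan, A. Yang, and C. Rush, *Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs*, arXiv:2608.07432, 2026.

[19] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, *Plug-and-play priors for model based reconstruction*, in: IEEE Global Conference on Signal and Information Processing, 945–948, 2013.

[20] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[21] D. Wei, F. Li, X. Shen, and T. Zeng, *DeepSPIM: Deep semi-proximal iterative method for sparse-view CT reconstruction with convergence guarantee*, CSIAM Trans. Appl. Math., 2024, doi:10.4208/csiam-am.SO-2023-0037.

[22] T. Wolf, J. Fadili, J. Guo, and R. Y. He, *Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers*, arXiv:2607.29525, 2026.

[23] X. Xu, Y. Sun, J. Liu, B. Wohlberg, and U. S. Kamilov, *Provable convergence of plug-and-play priors with MMSE denoisers*, IEEE Signal Process. Lett., 27:1280–1284, 2020.
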